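# Maximin Fair Influence Maximization beyond 1 − 1/e in Undirected Independent Cascade Networks with Many Seeds per Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair influence maximization asks for $k$ seed nodes whose influence reaches every attributed group of a social network. For the maximin form of the problem, Lin et al. (2023) obtain a ratio close to $(1-1/e)^2$ in undirected networks under the independent cascade model. The best known ratios approach $1-1/e$, which cannot be improved in directed networks unless P = NP. We show that the undirected independent cascade model admits more. If there are $|\Psi|$ groups and $k\ge c|\Psi|/\epsilon^3$, where $c$ is an absolute constant, a randomized polynomial-time algorithm returns a single seed set with ratio $0.67-\epsilon$. The groups may overlap and the edge probabilities are arbitrary. The algorithm combines new upper bounds on the optimum, obtained by stopping reverse influence sampling early, with a node selection rule that discourages two seeds in one random cluster. Its running time is polynomial but not nearly linear.

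## 1. Introduction

Campaigns on social networks give a message to a few users and rely on them to pass it on. Influence maximization (IM) is the task of choosing these users. A seed set with large total influence can still miss a community almost entirely. The maximin, or MaxMin, criterion therefore judges a seed set by the smallest influenced fraction among the attributed groups.

Lin et al. (2023) study this criterion in undirected networks under the independent cascade (IC) model. Their main guarantee, Theorem 4.6 of that paper, assumes $|\Psi|=o(k/\log^3k)$ groups. It meets feasible group targets up to a factor that approaches $(1-1/e)^2\approx0.40$. Algorithms for general submodular objectives approach $1-1/e\approx0.632$ (Udwani, 2021; Tsang et al., 2019; Spaeh & Miyauchi, 2025). For a single objective, Khanna and Lucier (2014) showed that undirected networks allow a ratio above $1-1/e$. Carrying such a gain over to many groups presents two challenges.

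The first challenge is to bound the optimum. Reverse influence sampling (RIS) turns IM into a coverage problem, and general coverage problems cannot be approximated beyond $1-1/e$. We need upper bounds that use the structure of cascades, and they must hold for each group separately.

The second challenge is to produce one seed set. Reweighting the groups and calling a single-objective algorithm gives a lottery over seed sets. The known way to merge these sets costs another factor $1-1/e$, which is how the ratio $(1-1/e)^2$ arises.

We address both with a framework called cluster-aware reverse influence sampling (CRIS). Given a fractional seed vector, it explores backwards from a node and stops once the outcome is likely but still uncertain. If no candidate seed is then likely to be reached, even the optimal seed set must waste part of its influence. If many are likely to be reached, either they tend to lie in one cluster and a dependent selection gains, or independent selection is already good enough. Our contributions are as follows.

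- We give a randomized polynomial-time $(0.67-\epsilon)$-approximation for the MaxMin and multi-objective problems in undirected IC networks when $k\ge c|\Psi|/\epsilon^3$ (Theorem 5.1). To our knowledge, this is the first ratio above $1-1/e$ for these problems. It tends to $0.67$ whenever $|\Psi|=o(k)$.
- We construct affine upper bounds on the activation probability of each node, and match them up to the factor $0.67$ (Theorem 4.9).
- We design a node selection algorithm that retains this gain for all groups at once (Theorem 4.12).

## 2. Related Work

### 2.1 Influence Maximization Problem

Kempe et al. (2003) proved that greedy selection achieves $1-1/e-\epsilon$. The hardness of maximum coverage (Feige, 1998) makes this optimal in directed networks. Borgs et al. (2014) introduced RIS, and Seddighin (2026) and Zhang (2026) reach the same ratio in nearly linear time for every budget.

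For undirected IC networks, Khanna and Lucier (2014) proved that greedy selection exceeds $1-1/e$ by a positive constant, and that the problem remains APX-hard. See also Schoenebeck and Tao (2020). The result of Khanna and Lucier is the closest earlier work, and the idea that percolation inequalities can break the barrier is theirs. Our Lemma 4.7 plays the role of their three-point "XYZ lemma". Related inequalities based on partial exploration appear in Gladkov (2024).

### 2.2 Fair Influence Maximization

Krause et al. (2008) showed that the minimum of several submodular functions is inapproximable when their number is unrestricted. Chekuri et al. (2010) obtained $1-1/e-\epsilon$ for a constant number of functions. Udwani (2021) and Tsang et al. (2019) extended this asymptotically to $o(k/\log^3k)$ functions. Spaeh and Miyauchi (2025) need only $k\ge108\,\epsilon^{-3}|\Psi|\log|\Psi|$. Rui et al. (2025) obtain the same ratio for mutually disconnected groups, and Becker et al. (2022) study lotteries over seed sets.

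We borrow three algorithmic ideas:

- Selecting nodes of large marginal value before rounding comes from Chekuri et al. (2010) and Udwani (2021).
- Generating constraints for the current fractional point follows Carr et al. (2000).
- Our sampling step is a variant of the rounding of Kleinberg and Tardos (2002).

## 3. Problem Formulation

We use the model of Lin et al. (2023). The network $G=(V,E,W)$ is undirected and has $n$ nodes. An edge $\{u,w\}$ has the same probability $W(u,w)\in[0,1]$ in both directions. Each group $\psi_i\in\Psi$ has a nonempty node set $V_{\psi_i}$ of size $n_i$. Groups may overlap.

Under the IC model, a newly active node makes one independent attempt to activate each inactive neighbor. An edge is tried in at most one direction, so one coin per edge suffices. Form a *sample graph* by keeping each edge independently with its probability, and write $u\leftrightarrow w$ if $u$ and $w$ are connected in it. The reverse reachable (RR) set $\mathcal R(v)$ is the connected component, or *cluster*, of $v$. Then
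$$f_v(S)=\Pr[S\cap\mathcal R(v)\ne\emptyset],\qquad \sigma_i(S)=\sum_{v\in V_{\psi_i}}f_v(S)$$
are the activation probability of $v$ and the expected influence in $\psi_i$. Both are monotone and submodular in $S$.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $\sigma_i(u\mid S)$ | The marginal gain $\sigma_i(S\cup\{u\})-\sigma_i(S)$ |
| $x\in[0,1]^V$ | A fractional seed vector |
| $x(C)$, $X_v$ | The mass $\sum_{u\in C}x_u$, and $X_v=x(\mathcal R(v))$ |
| $\tau(u,w)$ | $\Pr[u\leftrightarrow w]$, with $\tau(u,u)=1$ |
| $\mathbb E[Y;\mathcal E]$ | The expectation of $Y$ times the indicator of $\mathcal E$ |
| $a^+$, $\rho_0$ | $\max\{a,0\}$, and $\rho_0=1-1/e$ |

**Definition 3.1.** Targets $T_i\ge0$ are *feasible* if some $S^*$ with $|S^*|\le k$ has $\sigma_i(S^*)\ge T_i$ for all $i$. A $\rho$-approximation for the *multi-objective problem* is a set $S$ with $|S|\le k$ and $\sigma_i(S)\ge\rho T_i$ for all $i$. The *MaxMin problem* is to maximize $\min_i\sigma_i(S)/n_i$ subject to $|S|\le k$.

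A target for the total influence is imposed by taking $V$ as one more group.

## 4. The CRIS Framework

### 4.1 Preliminary

We quote two correlation inequalities. When conditioning on a disconnection, we assume that all edge probabilities lie in $(0,1)$. The unconditional inequalities we derive extend to $[0,1]$ by continuity. For $B\subseteq V$, let $K_B$ be the set of kept edges in the clusters that meet $B$.

**Lemma 4.1** (van den Berg, Häggström, & Kahn, 2006, Theorem 2.1). *Let $B,B'$ be disjoint node sets. Conditional on $B\not\leftrightarrow B'$, any two increasing functions of $K_B$ are nonnegatively correlated.*

For $B'=\emptyset$ this is the inequality of Harris (1960).

**Lemma 4.2** (Kozma & Nitzan, 2024, Lemma 2). *Fix $v\in V$ and $R\subseteq V$. For nonempty $B\subseteq R$, let $\kappa(B)=\Pr[v\leftrightarrow B\mid B\not\leftrightarrow R\setminus B]$. Then $\sum_{u\in B}\kappa(\{u\})\le\kappa(B)$.*

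The following consequence says that if $v$ reaches nodes whose clusters are often heavy, then its own cluster is often heavy. The proof uses the decomposition that Kozma and Nitzan apply to sets of two or three nodes.

**Lemma 4.3.** *Let $\phi\ge0$ be nondecreasing and put $\bar\phi(u)=\mathbb E\phi(X_u)$. For every $v$,*
$$\mathbb E\Big[e^{-X_v}\sum_{u\in\mathcal R(v)}x_u\bar\phi(u)\Big]\le\mathbb E\big[\phi(X_v)(1-e^{-X_v})\big].$$

*Proof.* Fix $R$ and a nonempty $B\subseteq R$. If $B$ lies in one cluster $D$, let $F_B=\phi(x(D))$, and otherwise let $F_B=0$. Both $F_B$ and the indicator of $v\leftrightarrow B$ are increasing in $K_B$. By Lemmas 4.1 and 4.2,
$$\begin{aligned}
\mathbb E[\phi(X_v);\mathcal R(v)\cap R=B]&\ge\kappa(B)\,\mathbb E[F_B;B\not\leftrightarrow R\setminus B]\\
&\ge\sum_{u\in B}\kappa(\{u\})\,\mathbb E[\phi(X_u);\mathcal R(u)\cap R=B].
\end{aligned}$$
Sum over $B$ and use $\kappa(\{u\})\ge\Pr[\mathcal R(v)\cap R=\{u\}]$. This gives
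$$\mathbb E[\phi(X_v);\mathcal R(v)\cap R\neq\emptyset]\ge\sum_{u\in R}\bar\phi(u)\Pr[\mathcal R(v)\cap R=\{u\}].$$
Now let $R$ contain each $u$ independently with probability $1-e^{-x_u}$. A fixed set $C$ meets $R$ with probability $1-e^{-x(C)}$. For $u\in C$, we have $C\cap R=\{u\}$ with probability $(e^{x_u}-1)e^{-x(C)}\ge x_ue^{-x(C)}$. Averaging over $R$ proves the lemma. □

### 4.2 Cluster-aware Reverse Influence Sampling

The framework has four steps.

- *Influence Estimation* assigns a value $\mathcal V_v(x)$ to each node $v$ and fractional vector $x$.
- *Stopped Sampling* produces an affine upper bound on $f_v$ whose value at $x$ is at most about $\mathcal V_v(x)/0.67$.
- *Fractional Search* uses these bounds to find an $x$ that is good for all groups.
- *Node Selection* turns $x$ into a seed set.

#### 4.2.1 Influence Estimation

Fix $x\in[0,1]^V$. Define
$$\chi(X)=\frac1{\max\{1,X\}},\qquad t(u,w)=\mathbb E[\chi(X_u);u\leftrightarrow w].$$
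The function $t$ is symmetric, and $\sum_wx_wt(u,w)=\mathbb E[X_u\chi(X_u)]\le1$. For $C\subseteq V$ and a vector $0\le r\le x$, let
$$Q_C(r)=\sum_{u,w\in C}r_ur_wt(u,w),\qquad \mu_C(r)=e^{-r(C)}\Big(1-\tfrac14\chi(x(C))\,Q_C(r)\Big).\tag{1}$$
Such sums run over ordered pairs, including $u=w$. Since $Q_C(r)\le r(C)$, we have $0\le\mu_C(r)\le1$. The *value* of $x$ at $v$ and in $\psi_i$ are
$$\mathcal V_v(x)=1-\mathbb E\,\mu_{\mathcal R(v)}(x),\qquad \mathcal V^i(x)=\sum_{v\in V_{\psi_i}}\mathcal V_v(x).$$
Without $Q_C$, this is the usual lower bound for independent rounding. The term $Q_C$ is the gain from dependent selection.

It is convenient to replace $t$ by $\tau$. Put
$$\phi(X)=\big(\tfrac34-\chi(X)\big)^+,\quad g(X)=(1-e^{-X})\big(1-\tfrac14\phi(X)\big),\quad \zeta(X)=\min\{1,\,2-2\chi(X)\}.$$
For a set $C$ of mass $X$, put
$$\Gamma(C)=\sum_{u,w\in C}x_ux_w\tau(u,w),\qquad \Omega(C)=g(X)+\frac3{16e}(1-\zeta(X))\,\Gamma(C).$$

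**Lemma 4.4.** $\mathcal V_v(x)\ge\mathbb E\,\Omega(\mathcal R(v))$.

*Proof.* Since $\chi\ge\frac34-\phi$, we have $t(u,w)\ge\frac34\tau(u,w)-\bar\phi(u)$. Together with $X\chi(X)\le1$, this gives
$$1-\mu_C(x)\ge1-e^{-X}+\tfrac3{16}e^{-X}\chi(X)\Gamma(C)-\tfrac14e^{-X}\sum_{u\in C}x_u\bar\phi(u).$$
Also $e^{1-X}\chi(X)\ge1-\zeta(X)$. This is clear for $X\le1$ and $X\ge2$, and in between it reads $e^{1-X}\ge2-X$. Take $C=\mathcal R(v)$, take expectations, and apply Lemma 4.3 to the last term. □

**Lemma 4.5.** *For all $X\ge0$,*
$$g(X)\ge\rho_0\min\{1,X\}+0.264\,X(1-X)^++0.178\,\zeta(X).$$

*Proof.* For $X\le1$, the convex function $(1-e^{-X})/X$ lies above its tangent at $1$. That tangent is $\rho_0+(1-2/e)(1-X)$, and $1-2/e>0.264$.

For $1\le X\le4/3$, we have
$$g(X)-\rho_0=e^{-1}(1-e^{1-X})\ge e^{-1}(1-1/X)\ge0.178\,\zeta(X).$$

For $4/3\le X\le2$, put $w=1/X$. The function $1-e^{-1/w}$ is convex for $w\ge1/2$, with slope $-4e^{-2}$ at $1/2$. Also $(1-e^{-X})\phi(X)\le(1-e^{-2})(\frac34-w)$. Hence
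$$g(X)\ge g(2)-\Big(4e^{-2}-\tfrac{1-e^{-2}}4\Big)\big(w-\tfrac12\big)\ge g(2)-0.356\big(w-\tfrac12\big).$$
Since $g(2)=\frac{15}{16}(1-e^{-2})>0.8106>\rho_0+0.178$, the claim follows.

For $X\ge2$, write $g(X)=\frac{13}{16}-\frac1{4X}\big[e^{-X}(1+\frac{13}4X)-1\big]$. The bracket is positive at $2$ and decreasing, so $g(X)\ge g(2)$. □

#### 4.2.2 Stopped Sampling

A *state* $(A,b)$ describes a partly explored RR set. Here $A\subseteq V$ is the part already found and $b\in[0,1]^{V\setminus A}$. The state defines a random set $C$ as follows. Mark each $u\notin A$ independently with probability $b_u$, and draw a sample graph of $G-A$. Then $C$ consists of $A$ and all components that contain a marked node.

Equivalently, delete the edges at $A$ and add a root. Join the root to each node of $A$ with probability $1$ and to each other node $u$ with probability $b_u$. Then $C$ is the set of nodes connected to the root, so Lemma 4.1 applies to it.

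Within a state, write $X=x(C)$, $I_u=\mathbf 1[u\in C]$ and $M_u=\mathbb EI_u$. The *level* of the state is $\Lambda=\mathbb E\min\{1,X\}$. The quantities $\tau,\Gamma,\Omega$ always refer to the original network. Define two affine functions of $y\in\mathbb R^V$:
$$\begin{aligned}
\ell_1(y)&=\Pr[X>1]+\sum_uy_u\Pr[u\in C,X\le1],\\
\ell_2(y)&=\tfrac14+\Pr[X>2]+\tfrac12\sum_uy_u\Big(\Pr[u\in C,X\le2]+\big(M_u-\tfrac12\big)^+\Big).
\end{aligned}$$
Their values at $x$ are
$$\ell_1(x)=\Lambda,\qquad \ell_2(x)=\tfrac14+\tfrac12\mathbb E\min\{2,X\}+\tfrac12\sum_ux_u\big(M_u-\tfrac12\big)^+.\tag{2}$$

**Lemma 4.6.** *In every state and for every $O\subseteq V$, $\Pr[C\cap O\ne\emptyset]\le\min\{\ell_1(\mathbf 1_O),\ell_2(\mathbf 1_O)\}$.*

*Proof.* The bound $\ell_1$ is a union bound. For $\ell_2$, let $O=\{o_1,\dots,o_q\}$ and $N=|C\cap O|$. We first show that
$$\Pr[N=1]\le\tfrac12+\sum_{o\in O}\big(M_o-\tfrac12\big)^+.\tag{3}$$
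By continuity, assume that the edges at the root also have probability below $1$. Let $p_j=\Pr[o_j\in C\mid o_1,\dots,o_{j-1}\notin C]$. Then $\Pr[N=0]=\prod_j(1-p_j)$, and $p_j\le M_{o_j}$ by Harris's inequality.

Apply Lemma 4.1 to the root and $\{o_1,\dots,o_{j-1}\}$. It shows that further conditioning on $o_{j+1},\dots,o_q\notin C$ cannot raise the probability of $o_j\in C$ above $p_j$. Hence $\Pr[C\cap O=\{o_j\}]\le\frac{p_j}{1-p_j}\Pr[N=0]$, and
$$\Pr[N=1]\le\sum_jp_j\prod_{l\ne j}(1-p_l)\le\tfrac12-\tfrac12\prod_j(1-2p_j).$$
The last expression is the probability of an odd number of heads among independent coins with biases $p_j$. It is at most $1/2$ if all $p_j\le1/2$, and at most $p_j$ if some $p_j>1/2$. This proves (3).

Finally, $2\cdot\mathbf 1[N\ge1]=\min\{2,N\}+\mathbf 1[N=1]$ and $\min\{2,N\}\le2\cdot\mathbf 1[X>2]+N\,\mathbf 1[X\le2]$. Take expectations and use (3). □

The bound $\ell_2$ is weak when many nodes have $M_u>1/2$. The next lemma converts correlation among such nodes into connection probability.

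**Lemma 4.7.** *In every state, $\operatorname{Cov}(I_u,I_w)\le\sqrt{(1-M_u)(1-M_w)}\;\tau(u,w)$.*

*Proof.* If $u$ or $w$ lies in $A$, the covariance is zero. Otherwise let $D$ be the component of $w$ in the sample graph of $G-A$. With probability at least $M_w-\tau(u,w)$, the set $D$ contains a marked node and does not contain $u$.

Given such a $D$ and its marks, the edges and marks of $G-A-D$ retain their original distribution. Thus $u\in C$ has conditional probability at most $M_u$. Therefore
$$(1-M_u)M_w-\operatorname{Cov}(I_u,I_w)=\Pr[w\in C,u\notin C]\ge(1-M_u)\big(M_w-\tau(u,w)\big).$$
So the covariance is at most $(1-M_u)\tau(u,w)$. By symmetry it is also at most $(1-M_w)\tau(u,w)$. □

We can now prove the central inequality.

**Theorem 4.8.** *In every state with $0.749\le\Lambda\le0.75$,*
$$\mathbb E\,\Omega(C)\ge0.67\min\{\ell_1(x),\ell_2(x)\}.$$

*Proof.* Put $\xi=\min\{1,X\}$, $z_-=\mathbb E[X(1-X)^+]$ and $z_+=\mathbb E\zeta(X)$. By Lemma 4.5,
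$$\mathbb Eg(X)\ge\rho_0\Lambda+0.264z_-+0.178z_+.\tag{4}$$
If $z_+\ge0.16$, then $0.178z_+\ge0.02848>(0.67-\rho_0)\Lambda$, and we are done. Assume $z_+<0.16$.

*Step 1: the upper bounds.* For each node define
$$a_u=\mathbb E[I_u\xi],\qquad d_u=M_u-a_u\ge0,\qquad h_u=a_u-\tfrac12-d_u.$$
Let $U=\{u:h_u>0\}$ and $H=\sum_{u\in U}x_uh_u$. We have $M_u-\frac12=h_u+2d_u$ and $\sum_ux_ud_u=z_-$. Also $\min\{2,X\}\le\xi+\zeta(X)$. So (2) gives
$$\ell_2(x)\le\Lambda+\tfrac12\Delta,\qquad\text{where }\Delta=H+2z_-+z_++\tfrac12-\Lambda.$$
Using $\ell_1$ when $\Delta\ge0$ and $\ell_2$ otherwise, we get
$$0.67\min\{\ell_1(x),\ell_2(x)\}\le0.67\Lambda+\tfrac5{32}\Delta.\tag{5}$$

*Step 2: the gain.* Note that $\operatorname{Var}\xi=\Lambda(1-\Lambda)-z_-$, so $z_-\le\Lambda(1-\Lambda)<1/5$. We claim that
$$\mathbb E[(1-\zeta(X))\Gamma(C)]\ge\frac{128}{15}\cdot\frac{H^2}{(1+2z_+)(1-5z_-)}.\tag{6}$$
We may assume $H>0$. For $u\in U$ we have $\frac12<a_u\le\Lambda\le\frac34$. Also $M_u<1$, because $M_u=1$ would give $h_u=2\Lambda-\frac32\le0$. Moreover,
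$$\operatorname{Cov}(I_u,\xi)=(1-\Lambda)a_u-\Lambda d_u\ge(1-\Lambda)(a_u-3d_u)\ge(1-\Lambda)\frac{a_uh_u}{a_u-\frac12}>0,\tag{7}$$
where the second inequality uses $a_u/(a_u-\frac12)\ge3$.

Put $\pi_u=\operatorname{Cov}(I_u,\xi)/\sqrt{1-M_u}$ and $\Pi(D)=\sum_{u\in D\cap U}x_u\pi_u$. For every fixed set $D$, Lemma 4.7 and the Cauchy–Schwarz inequality give
$$\Gamma(D)\ge\Gamma(D\cap U)\ge\operatorname{Var}\Big(\sum_{u\in D\cap U}\frac{x_uI_u}{\sqrt{1-M_u}}\Big)\ge\frac{\Pi(D)^2}{\operatorname{Var}\xi}.\tag{8}$$
The outer terms are deterministic functions of $D$, so their inequality also holds at $D=C$.

Since $\xi=1$ wherever $\zeta(X)>0$, we have $\mathbb E[(1-\zeta(X))\xi^2]\le\frac34-z_+$. We also have $\mathbb E[(1-\zeta(X))\xi I_u]\ge a_u-z_+>0$ for $u\in U$. A second use of Cauchy–Schwarz yields
$$\mathbb E[(1-\zeta(X))\Pi(C)^2]\ge\frac{\big(\sum_{u\in U}x_u\pi_u(a_u-z_+)\big)^2}{\frac34-z_+}.\tag{9}$$

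Let $s=4-5.5z_+\ge3.12$. For $\frac12\le a\le1$,
$$a(a-z_+)\ge s\big(a-\tfrac12\big)(1.3-a)\ge s\sqrt{1.2}\,\big(a-\tfrac12\big)\sqrt{1-a}.\tag{10}$$
The second inequality is the arithmetic–geometric mean inequality for $1-a$ and $0.3$. The first says that $(1+s)a^2-(z_++1.8s)a+0.65s\ge0$. It holds because the discriminant is
$$z_+^2+s(0.08z_+-0.04)\le0.0256-3.12\cdot0.0272<0.$$

By (7), (10) and $M_u\ge a_u$, we have $\pi_u(a_u-z_+)\ge(1-\Lambda)s\sqrt{1.2}\,h_u$. Inserting this into (8) and (9) gives
$$\mathbb E[(1-\zeta(X))\Gamma(C)]\ge1.2\,H^2\cdot\frac{(1-\Lambda)^2}{\operatorname{Var}\xi}\cdot\frac{s^2}{\frac34-z_+}.$$
The first fraction is at least $1/(3(1-5z_-))$, since $(1-\Lambda)/\Lambda\ge1/3$ and $\Lambda(1-\Lambda)<1/5$. The second is at least $64/(3(1+2z_+))$, since for $z_+\le0.16$,
$$\big(1-\tfrac{11}8z_+\big)^2(1+2z_+)\ge1-0.75z_+-3.61z_+^2\ge1-\tfrac43z_+.$$
This proves (6).

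*Step 3: combination.* Let $\Theta=(1+2z_+)(1-5z_-)$, so that $\Theta\le1+2z_+-5z_-$. Let $\beta=125e/32768$, so that $0.01036<\beta<0.01037$. By (6) and completing the square,
$$\frac3{16e}\mathbb E[(1-\zeta(X))\Gamma(C)]\ge\frac{8H^2}{5e\Theta}\ge\tfrac5{32}H-\beta\Theta.$$
Add (4) and subtract (5). The terms in $H$ cancel, and $\mathbb E\,\Omega(C)-0.67\min\{\ell_1(x),\ell_2(x)\}$ is at least
$$\Big[\big(\rho_0-0.67+\tfrac5{32}\big)\Lambda-\tfrac5{64}-\beta\Big]+\Big[0.264+5\beta-\tfrac5{16}\Big]z_-+\Big[0.178-2\beta-\tfrac5{32}\Big]z_+.$$
The first bracket exceeds $0.11837\cdot0.749-0.088495>0$. The second exceeds $0.003$ and the third exceeds $0.001$. □

Algorithm 1 explores an RR set until it reaches a state of the required level or runs out of candidates.

**Algorithm 1: StoppedSample$(v,x)$**

1. Set $A=\emptyset$, $b_v=1/2$, and $b_u=0$ for $u\ne v$.
2. If $b=0$, return the state. Otherwise choose $u\notin A$ with $b_u>0$.
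3. Let $\Lambda(p)$ be the level when $b_u$ is replaced by $p$. It is affine and nondecreasing in $p$. By sampling, compute an affine estimate $\hat\Lambda$ with error at most $0.0005$ on $[0,1]$.
4. If $\hat\Lambda(1)\le0.7495$, then with probability $b_u$ move $u$ into $A$ and set $b_w\leftarrow1-(1-b_w)(1-W(u,w))$ for its neighbors $w\notin A$. With the remaining probability set $b_u\leftarrow0$. Go to line 2.
5. Otherwise let $p$ be the least number in $[b_u,1]$ with $\hat\Lambda(p)\ge0.7495$. With probability $b_u/p$, set $b_u\leftarrow p$ and return the state. With the remaining probability set $b_u\leftarrow0$ and go to line 2.

**Theorem 4.9.** *Given $v$, $x$ and $\eta,\delta\in(0,1)$, one can compute in time $\mathrm{poly}(n,1/\eta,\log(1/\delta))$ an affine function $L_v$ whose coefficients, including the constant term, lie in $[0,3]$. With probability at least $1-\delta$ it satisfies*
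$$L_v(\mathbf 1_O)\ge f_v(O)-\eta\quad\text{for all }O\subseteq V,\qquad 0.67\,L_v(x)\le\mathcal V_v(x)+\eta.$$

*Proof.* Algorithm 1 takes $O(n^2)$ steps, since at most $n$ coordinates are set to zero between additions to $A$. Initially $C$ equals $\mathcal R(v)$ with probability $1/2$ and is empty otherwise. Whatever the estimates are, each step splits the law of $C$ into a mixture of two laws and picks one with its mixture weight. Hence the final law of $C$, averaged over the run, is the initial law.

Suppose that the estimates are accurate. Then the level never exceeds $0.75$. A state returned in line 5 has level at least $0.749$, so Theorem 4.8 applies. A state returned in line 2 has $C=A$ and $X=\Lambda\le0.75$. There $\Omega(C)\ge1-e^{-X}\ge0.7X$, so the same conclusion holds.

Let $\ell$ be whichever of $\ell_1,\ell_2$ is smaller at $x$ in the final state. Averaging Lemma 4.6 over the run gives $2\,\mathbb E\ell(\mathbf 1_O)\ge f_v(O)$ for all $O$. Averaging the conclusion of Theorem 4.8 and using Lemma 4.4 gives
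$$0.67\cdot2\,\mathbb E\ell(x)\le\mathbb E\,\Omega(\mathcal R(v))\le\mathcal V_v(x).$$

It remains to approximate $2\,\mathbb E\ell$. In each run, estimate the coefficients of $\ell_1,\ell_2$ within $\eta/(100n)$, and choose between the two using these estimates. Use enough samples that all estimates of the run are accurate except with probability $\eta/(100n)$. The doubled output has coefficients in $[0,3]$, so its expectation satisfies both required inequalities with error $\eta/2$. Let $L_v$ be the average of $O(n^2\eta^{-2}\log(2n/\delta))$ doubled outputs. By Hoeffding's inequality, with probability at least $1-\delta$ all its coefficients are within $\eta/(4n)$ of their expectations. □

#### 4.2.3 Fractional Search

From now on $0<\epsilon\le1/16$. Let $P=\{x\in[0,1]^V:x(V)\le(1-\epsilon)k\}$.

**Lemma 4.10.** *Given targets $T_i\ge1$, a randomized polynomial-time procedure either reports failure or returns $x\in P$. With probability at least $1-\delta$, every returned vector satisfies $\mathcal V^i(x)\ge(0.67-2\epsilon)T_i$ for all $i$, and the procedure does not fail on feasible targets.*

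*Proof.* Start at $x=0$. At the current $x$, compute $L^i=\sum_{v\in V_{\psi_i}}L_v$ by Theorem 4.9 with $\eta=\epsilon/(2n)$. Divide the failure probability $\delta$ among all calls. If $L^i(x)\ge(1-2\epsilon)T_i$ for every $i$, return $x$. In that case
$$\mathcal V^i(x)\ge0.67(1-2\epsilon)T_i-\epsilon/2\ge(0.67-2\epsilon)T_i.$$
Otherwise let $q$ be the gradient of a violated $L^i$, so that $\|q\|^2\le9n^3$. Replace $x$ by the Euclidean projection of $x+\epsilon q/(18n^3)$ onto $P$. Report failure after more than $36n^4/\epsilon^2$ updates.

Suppose that $S^*$ meets the targets, and put $x^*=(1-\epsilon)\mathbf 1_{S^*}\in P$. The constant term of $L^i$ is nonnegative, so $L^i(x^*)\ge(1-\epsilon)T_i-\epsilon/2$. Thus $\langle q,x^*-x\rangle\ge\epsilon/2$, and each update decreases $\|x-x^*\|^2$ by at least $\epsilon^2/(36n^3)$. This quantity starts at no more than $n$, so the procedure does not fail. □

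#### 4.2.4 Node Selection

Fix $x$. We maintain a seed set $S$ and a residual vector $0\le r\le x$. A *sampling step* runs as follows.

1. Draw the RR set $D$ of a uniformly random node. Accept it with probability $\max\{1,x(D)\}/|D|$.
2. If $D$ is accepted, put $y_u=\chi(x(D))\,r_u$ for $u\in D$. All other coordinates of $y$ are zero, and $y=0$ if $D$ is rejected. Note that $y(V)\le1$.
3. Set $r\leftarrow r-y$. Add at most one node to $S$, choosing $u$ with probability $y_u$.

If a set $D$ is a cluster with probability $\nu(D)$, it is drawn and accepted with probability $\nu(D)/(n\chi(x(D)))$. Therefore
$$\mathbb Ey_u=r_u/n,\qquad \mathbb E[y_uy_w]=r_ur_wt(u,w)/n.\tag{11}$$
For each group, define the potential
$$\Phi_i(S,r)=\sum_{v\in V_{\psi_i}}\Big(1-\mathbb E\big[\mu_{\mathcal R(v)}(r);\mathcal R(v)\cap S=\emptyset\big]\Big).$$
It satisfies $\Phi_i(\emptyset,x)=\mathcal V^i(x)$ and $\Phi_i(S,0)=\sigma_i(S)$.

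**Lemma 4.11.**

*(a) Adding $u$ to $S$ increases $\Phi_i$ by an amount in $[0,\sigma_i(u\mid S)]$.*

*(b) $0\le\partial\Phi_i/\partial r_u\le\sigma_i(u\mid S)$.*

*(c) A sampling step does not decrease $\Phi_i$ in expectation.*

*Proof.* Part (a) follows from $0\le\mu_C\le1$. For (b), differentiating (1) for $u\in C$ gives
$$0\le-\partial\mu_C/\partial r_u\le e^{-r(C)}(1+r(C)/2)\le1.$$
The derivative vanishes for $u\notin C$.

For (c), fix $C$ and put $Y=y(C)$. The step adds no node of $C$ with probability $1-Y$. It therefore suffices to prove $\mathbb E[(1-Y)\mu_C(r-y)]\le\mu_C(r)$.

We may assume $r(C)>0$. Put $Q=Q_C(r)$ and $\omega=Q/r(C)\in[0,1]$, so that $\chi(x(C))Q\le\omega$. By (11) and Cauchy–Schwarz,
$$\mathbb EY^2=\frac Qn,\qquad \mathbb EY^3\ge\frac{(\mathbb EY^2)^2}{\mathbb EY}=\frac{\omega Q}n,\qquad \mathbb E[Q-Q_C(r-y)]\le\frac{2Q}n.$$
Since $0\le(1-Y)e^Y\le1-Y^2/2-Y^3/3$, we obtain
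$$\mathbb E[(1-Y)\mu_C(r-y)]-\mu_C(r)\le e^{-r(C)}\frac Q{2n}\Big[1-\Big(1+\frac{2\omega}3\Big)\Big(1-\frac\omega4\Big)\Big]\le0.\qquad□$$

Lemma 4.11 protects each group in expectation. To protect all groups in the same outcome, we monitor the potentials and give extra seeds to groups that fall behind. Each group passes through stages $j=0,1,\dots$, with parameters
$$\theta_j=\epsilon2^{-j},\qquad \lambda_j=\epsilon^28^{-j}/5.$$
Three rules govern group $i$.

- **Closing.** After every insertion into $S$, estimate $\sigma_i(S)$ within $\epsilon T_i$. If the estimate is at least $T_i$, close the group and ignore it from then on. Groups start open.
- **Entering stage $j$.** Estimate marginal gains within $\lambda_jT_i/4$. While the group is open and some node has estimated gain at least $3\lambda_jT_i/4$, add that node to $S$ and estimate again.
- **Drop.** The drop is the value of $\Phi_i$ just after these additions minus its current value. It is estimated within $\theta_jT_i$.

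**Algorithm 2: SelectNodes$(x,T,\epsilon)$**

1. Set $S=\emptyset$ and $r=x$. Let every group enter stage $0$.
2. While $r(V)>1$, perform a sampling step. After it, every open group $i$ whose estimated drop in its current stage $j$ exceeds $4\theta_jT_i$ enters stage $j+1$.
3. Return $S$.

**Theorem 4.12.** *Let all $T_i\ge1$. When supplied with estimates of the stated accuracy, Algorithm 2 returns a set $S$ with*
$$\sigma_i(S)\ge\min\{T_i,\mathcal V^i(x)\}-13\epsilon T_i\quad\text{for all }i,\qquad \mathbb E|S|\le x(V)+500|\Psi|/\epsilon^2.$$

*Proof.* A closed group has $\sigma_i(S)\ge(1-\epsilon)T_i$. After an open group enters stage $j$, all its marginal gains are at most $\lambda_jT_i$. By submodularity they stay so. By Lemma 4.11, a sampling step then lowers $\Phi_i$ by at most $\lambda_jT_i\le\theta_jT_i$, and no other operation lowers it.

The drop in stage $j$ is therefore at most $6\theta_jT_i$, and the total over all stages is at most $12\epsilon T_i$. Discarding the final residual, of mass at most $1$, costs at most $\lambda_0T_i\le\epsilon T_i$. This proves the first claim.

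We next bound the probability that a group advances from stage $j$. Write $\theta=\theta_j$ and $\lambda=\lambda_j$. In a sampling step, let $J^-$ be the decrease of $\Phi_i$ caused by $r\leftarrow r-y$, and let $J^+$ be the increase caused by the subsequent insertion. Both lie in $[0,\lambda T_i]$. Conditional on the past, $\mathbb EJ^-\le\mathbb EJ^+$ by Lemma 4.11(c).

Put $Z=(J^--(1+\theta)J^+)/(\lambda T_i)$. Then $|Z|\le2$, and
$$\mathbb EZ\le-\frac{\theta\,\mathbb EJ^+}{\lambda T_i},\qquad \mathbb EZ^2\le\frac{\mathbb E[J^-+4J^+]}{\lambda T_i}\le\frac{5\,\mathbb EJ^+}{\lambda T_i}.$$
The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives $\mathbb Ee^{\theta Z/5}\le1$. So $\exp(\frac\theta5\sum Z)$, with the sum over the sampling steps of the stage, is a nonnegative supermartingale.

An open group has $\sigma_i(S)\le(1+\epsilon)T_i$, so $\sum J^+\le2T_i$ by Lemma 4.11(a). Advancing requires $\sum(J^--J^+)\ge3\theta T_i$, and hence $\sum Z\ge\theta/\lambda$. By the maximal inequality, this has probability at most $e^{-\theta^2/(5\lambda)}=e^{-2^j}$.

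Each node added on entering stage $j$ raises $\sigma_i$ by at least $\lambda_jT_i/2$, so at most $4/\lambda_j$ such nodes are added. The expected number added for one group is thus at most
$$\frac{20}{\epsilon^2}\Big(1+\sum_{j\ge0}8^{j+1}e^{-2^j}\Big)\le\frac{500}{\epsilon^2}.$$
The vectors $y$ sum to at most $x$, so the sampling steps add at most $x(V)$ nodes in expectation. □

**Complexity.** By (11), each sampling step multiplies $\mathbb E\,r(V)$ by $1-1/n$. The expected number of steps is therefore $O(n\log n)$. The quantities $t$, $\sigma_i$ and $\Phi_i$ can all be estimated from sample graphs. The accuracy needed in stage $j$ costs $\mathrm{poly}(n,8^j/\epsilon)$ time, and stage $j+1$ is reached with probability at most $e^{-2^j}$. The expected running time is polynomial.

To account for estimation failures, give the $l$-th estimate failure probability $\delta/(2l^2)$. Theorem 4.12 applies to the process in which every inaccurate estimate is replaced by the exact value. The actual process agrees with it with probability at least $1-\delta$.

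## 5. Performance Analysis

We now combine the four steps.

**Theorem 5.1.** *There is an absolute constant $c$ with the following property. Let $G$ be an undirected network under the IC model, let $\epsilon,\delta\in(0,1)$, and suppose that $c|\Psi|/\epsilon^3\le k\le n$. A randomized algorithm runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, achieves the following.*

*(a) Given feasible targets $T_i$, it returns $S$ with $|S|\le k$ and $\sigma_i(S)\ge(0.67-\epsilon)T_i$ for every group.*

*(b) For the MaxMin problem, it returns $S$ with $|S|\le k$ and*
$$\min_i\frac{\sigma_i(S)}{n_i}\ge(0.67-\epsilon)\max_{|S'|\le k}\min_i\frac{\sigma_i(S')}{n_i}.$$

*Proof.* We prove the ratio $0.67-16\epsilon$ for $\epsilon\le1/16$ and $k\ge1002|\Psi|/\epsilon^3$. Rescaling $\epsilon$ gives the theorem. The failure probability $\delta$ is divided among the subroutines.

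(a) For each group with $T_i<1$, seed one of its members and remove its target. Apply Lemma 4.10 to the remaining targets, and run Algorithm 2 on the resulting $x$. By Theorem 4.12, the combined set $S$ has $\sigma_i(S)\ge(0.67-15\epsilon)T_i$ for all $i$, and
$$\mathbb E|S|\le(1-\epsilon)k+501|\Psi|/\epsilon^2\le(1-\epsilon/2)k.$$
Markov's inequality gives $|S|\le k$ with probability at least $\epsilon/2$.

Abort a run if it exceeds $4/\epsilon$ times the bound on its expected running time. A run then succeeds with probability at least $\epsilon/4$. Repeat it $O(\epsilon^{-1}\log(2/\delta))$ times and return the first set within budget.

(b) Let $\alpha^*$ be the optimum. Since $k\ge|\Psi|$, we have $1/n\le\alpha^*\le1$. Run the procedure of Lemma 4.10 with $T_i=\alpha n_i$ for $\alpha=1,(1-\epsilon),(1-\epsilon)^2,\dots$, treating targets below $1$ as in (a). Stop as soon as it returns a vector.

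This happens at some $\alpha\ge(1-\epsilon)\alpha^*$. The guarantee for a returned vector does not require feasibility, so the selection in (a) applies. It gives the ratio $(0.67-15\epsilon)(1-\epsilon)\ge0.67-16\epsilon$. □

Table 2 compares the guarantees for a single seed set. The middle two rows hold for general monotone submodular objectives, whereas ours needs the undirected IC model.

**Table 2: Approximation guarantees**

| Work | Ratio | Condition |
|---|---|---|
| Lin et al. (2023) | approaches $(1-1/e)^2\approx0.400$ | $\lvert\Psi\rvert=o(k/\log^3k)$ |
| Udwani (2021); Tsang et al. (2019) | approaches $1-1/e\approx0.632$ | $\lvert\Psi\rvert=o(k/\log^3k)$ |
| Spaeh and Miyauchi (2025) | $1-1/e-\epsilon$ | $k\ge108\epsilon^{-3}\lvert\Psi\rvert\log\lvert\Psi\rvert$ |
| Theorem 5.1 | $0.67-\epsilon$ | $k\ge c\,\epsilon^{-3}\lvert\Psi\rvert$ |

## 6. Conclusion and Discussion

In undirected IC networks, $1-1/e$ is not the limit for maximin fair influence maximization. One seed set, found in randomized polynomial time, attains $0.67-\epsilon$ for all groups once the budget provides a sufficiently large constant number of seeds per group. Three questions remain.

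- First, the optimal ratio is unknown. It is below $1$ unless P = NP, by the APX-hardness of the single-objective problem. Our constants are not optimized. The recently proved Kozma–Nitzan inequality (see Gouéré, 2026), which we do not use, may reduce the loss in Lemma 4.3.
- Second, our result is theoretical. The constant $c$ and the degree of the polynomial are large, and we report no experiments. We do not know whether the ratio can be reached at the speed of the algorithms of Lin et al. (2023).
- Third, like their Theorem 4.6, our guarantee concerns lower bounds on group influence. It does not cover their objective that subtracts a disparity penalty.
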